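# A Short Proof of the Rank Lower Bound for Admissible Cutting-Plane Proof Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pokutta and Schulz proved that every admissible cutting-plane procedure needs $\Omega(n/\log n)$ rounds to refute a polytope in the $n$-dimensional 0/1-cube that has no integral points and meets all faces of a fixed dimension $k$. We give a two-paragraph proof: a refutation in $r$ rounds, with at most $p$ premises per cut, yields at most $p^r$ Hamming balls of radius $k-1$ that cover $\{0,1\}^n$. The resulting bound is explicit, and it remains $\Omega(n/\log n)$ for all $k\le(\frac12-\epsilon)n$, where $\epsilon>0$ is fixed. One further short induction recovers their conclusion that a polytope in the cube without integral points that has rank $n$ for one admissible procedure has rank $\Omega(n/\log n)$ for all of them.

*Key words and phrases.* Integer programming, cutting planes, rank, propositional proof systems, covering codes.

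*Mathematics subject classification.* Primary: 90C10; secondary: 68Q17, 52B05.

## 1 Introduction.

A cutting-plane procedure tightens a polytope $P\subseteq[0,1]^n$ without losing any of its 0/1 points. If $P$ has no such points, the procedure can be run until nothing is left, and the number of rounds this takes is the rank of $P$. Lower bounds on the rank are usually proved for one procedure at a time. Pokutta and Schulz [2013] instead listed six properties shared by Gomory-Chvátal, lift-and-project, split and other cuts, and called a procedure with these properties *admissible*. Their main theorem (Theorem 6.5 there) concerns polytopes without integral points that meet every $k$-dimensional face of the cube, for a fixed $k$. It says that such polytopes have rank $\Omega(n/\log n)$ for every admissible procedure.

Our contribution is a shorter proof of this theorem. The original proof attaches a violation set to each inequality and follows the growth of these sets through the rounds (Lemmas 6.2–6.4). It bounds their initial size by flipping and sorting coefficients, locating a threshold index, and running through a chain of binomial estimates. We carry a single system of inequalities backwards from the final contradiction, and we replace the analysis of coefficients by the reflection of one point. The count that remains is just the size of a Hamming ball. Consequently the same proof covers $k\le(\frac12-\epsilon)n$ for fixed $\epsilon>0$, and the constant $\frac12$ is best possible. We also shorten the step from the theorem to polytopes of maximal rank (Corollary 6.7 there). One induction takes the place of Theorem 3.1, Lemma 3.2, Corollary 3.3 and Theorem 4.3(1) of that paper.

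Let us recall the earlier work. Chvátal et al. [1989] exhibited a polytope in the cube without integral points whose Gomory-Chvátal rank is $n$, and Bockmayr et al. [1999] showed that this is the worst case for such polytopes. Lower bounds of $n$ for matrix cuts and split cuts are due to Cook and Dash [2001] and Cornuéjols and Li [2002]. For general branching proofs, Dadush and Tiwari [2020] obtained an exponential lower bound on the size by extracting from a refutation a small subsystem without 0/1 solutions. Dey et al. [2021] sharpened their bound.

Our proof owes several ideas to this literature. The strategy of playing polynomially many premises against exponentially many vertices is that of Pokutta and Schulz. Tracing a refutation back to the inequalities it uses is the idea behind their Lemma 6.8, as well as the argument of Dadush and Tiwari. The link between meeting all $k$-dimensional faces and cutting off only a small Hamming ball is implicit in the original proof. For sets of 0/1 points it is explicit in the *notch* of Benchetrit et al. [2016] and Fiorini et al. [2017]. Our induction over faces adapts that of Bockmayr et al. [1999]. The proofs below are complete and do not rely on any of these results.

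Section 2 recalls the definition of admissibility, and Section 3 treats polytopes of maximal rank. Section 4 contains the main theorem, whose proof does not depend on Section 3. Section 5 is a supplement showing that the logarithm cannot be removed under the two properties that this proof uses.

## 2 Admissible Cutting-Plane Proof Systems.

All polytopes are rational and may be empty. The words *face*, *edge* and *vertex* refer to the cube $[0,1]^n$. We write $P_I=\operatorname{conv}(P\cap\{0,1\}^n)$ and denote the all-ones vector by $e$. Logarithms are to base 2. A cutting-plane procedure $M$ assigns to each polytope $P\subseteq[0,1]^n$ a polytope $M(P)$, and $M^{(r)}$ is its $r$-fold iterate. If $P_I=\emptyset$, then $\operatorname{rk}_M(P)$ is the least $r$ with $M^{(r)}(P)=\emptyset$, or $\infty$ if there is none.

**Definition 2.1** (Pokutta and Schulz [2013]). *The procedure $M$ is* admissible *if the following hold for all polytopes $P,Q\subseteq[0,1]^n$.*

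1. $P_I\subseteq M(P)\subseteq P$.
2. *$P\subseteq Q$ implies $M(P)\subseteq M(Q)$.*
3. *$M(P\cap F)=M(P)\cap F$ for every face $F$.*
4. *If a coordinate is bounded away from $0$ on $P$, it equals $1$ on $M(P)$. If it is bounded away from $1$ on $P$, it equals $0$ on $M(P)$.*
5. *$M$ commutes with flipping a coordinate and with duplicating a coordinate.*
6. *If $P=\{x:Ax\le b\}$, then each inequality valid for $M(P)$ is valid for $M(R)$, where $R$ is cut out of the cube by a suitable choice of at most $p(n)$ rows of $Ax\le b$. Here $p$ is a polynomial depending only on $M$.*

We call the rows chosen in Property 6 the *premises* of the inequality. The polynomial $p$ is the *verification degree* of $M$. By enlarging it, we may assume that $p(n)\ge2$.

## 3 Polytopes with Maximal Rank.

We show that a polytope without integral points can have rank $n$ only if it meets every edge.

**Lemma 3.1.** *Let $L$ be admissible, and let $P\subseteq[0,1]^n$ be a polytope with $P_I=\emptyset$. Let $F$ be a vertex or an edge that $P$ misses, and let $G\supseteq F$ be a face. Then $L^{(t)}(P)$ misses $G$, where $t=\dim G-\dim F$.*

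*Proof.* We use induction on $\dim G$, the case $G=F$ being the hypothesis. If $G\ne F$, choose a coordinate that is constant on $F$ but not on $G$. It determines two opposite facets $G_0\supseteq F$ and $G_1$ of $G$. By induction, $Q=L^{(t-1)}(P)$ misses $G_0$. As $Q\cap G$ is compact, Properties 3 and 4 give
$$L^{(t)}(P)\cap G=L(Q\cap G)\subseteq G_1 .$$
The induction hypothesis, applied to $G_1$ and any of its vertices, shows that $L^{(\dim G-1)}(P)$ misses $G_1$. Since $t\ge\dim G-1$, so does $L^{(t)}(P)$. □

With $G=[0,1]^n$, the lemma says that $\operatorname{rk}_L(P)\le n-1$ whenever $P$ misses an edge.

## 4 The Lower Bound.

We now prove the main theorem. Note that a polytope without integral points can meet all $k$-dimensional faces only if $k\ge1$.

**Theorem 4.1.** *Let $M$ be admissible, or merely have Properties 1 and 6, with verification degree $p(n)$. Let $1\le k\le n$, and let $P\subseteq[0,1]^n$ be a polytope with $P_I=\emptyset$ that meets every $k$-dimensional face. Then*
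$$\operatorname{rk}_M(P)\ \ge\ \frac{n-\log\sum_{i<k}\binom ni}{\log p(n)}\ \ge\ \frac{n-(k-1)\log(n+1)}{\log p(n)} .$$
*In particular, $\operatorname{rk}_M(P)\in\Omega(n/\log n)$ for every fixed $k$.*

*Proof.* Suppose that $M^{(r)}(P)=\emptyset$. Then the single inequality $ex\le-1$ is a system that is valid for $M^{(r)}(P)$ and has no 0/1 solution. Given a system that is valid for some $M(Q)$ and has no 0/1 solution, replace each of its inequalities by its premises. The new system is valid for $Q$ and at most $p(n)$ times as large. It has no 0/1 solution either: such a point would lie in each of the polytopes $R$ of Property 6, hence in each $M(R)$, and so it would solve the old system. After $r$ replacements we have at most $p(n)^r$ inequalities that are valid for $P$ and have no common 0/1 solution.

Let $cx\le\delta$ be one of them, and let $u$ be a vertex that maximizes $cx$ over the cube. If a vertex $v$ differs from $u$ in at least $k$ coordinates, then the smallest face containing $u$ and $v$ has dimension at least $k$, so it contains a point $z\in P$. The reflection $u+v-z$ of $z$ in the center of this face lies in the cube. Therefore $c(u+v-z)\le cu$, that is,
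$$cv\le cz\le\delta .$$
Since every vertex violates one of our inequalities, the Hamming balls of radius $k-1$ around their maximizers cover $\{0,1\}^n$. Thus
$$2^n\ \le\ p(n)^r\sum_{i<k}\binom ni\ \le\ p(n)^r(n+1)^{k-1},$$
and we take logarithms. □

The standard examples are
$$A_n=\{x\in[0,1]^n:\|x-v\|_1\ge\tfrac12\text{ for all }v\in\{0,1\}^n\}$$
and the polytope $B_n$ obtained by replacing $\frac12$ with $1$. The defining conditions are linear on the cube, and neither polytope contains a vertex. The following two statements give Corollaries 6.6 and 6.7 of Pokutta and Schulz [2013] with explicit constants.

**Corollary 4.2.** *If $M$ is admissible with verification degree $p(n)$ and $n\ge2$, then*
$$\operatorname{rk}_M(A_n)\ge\frac{n}{\log p(n)}\qquad\text{and}\qquad\operatorname{rk}_M(B_n)\ge\frac{n-\log(n+1)}{\log p(n)}.$$

*Proof.* The center of a $k$-dimensional face has $\ell_1$-distance at least $k/2$ from every vertex. So Theorem 4.1 applies with $k=1$ and $k=2$, respectively. □

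**Corollary 4.3.** *Let $L$ and $M$ be admissible, and let $p(n)$ be the verification degree of $M$. If $P\subseteq[0,1]^n$ is a polytope with $P_I=\emptyset$ and $\operatorname{rk}_L(P)=n$, then $\operatorname{rk}_M(P)\ge n/\log p(n)$.*

*Proof.* By Lemma 3.1, $P$ meets every edge. Apply Theorem 4.1 with $k=1$. □

Theorem 4.1 also allows $k$ to grow linearly with $n$.

**Corollary 4.4.** *In the setting of Theorem 4.1, if $k\le(\frac12-\epsilon)n$ with $\epsilon>0$, then $\operatorname{rk}_M(P)\ge2\epsilon^2n/\ln p(n)$.*

*Proof.* The inequality of Hoeffding [1963] gives $\sum_{i\le(1/2-\epsilon)n}\binom ni\le2^n\exp(-2\epsilon^2n)$. Substitute this into the first bound of Theorem 4.1. □

The constant $\frac12$ cannot be increased. For odd $n$, the polytope $\{x\in[0,1]^n:ex=n/2\}$ meets every face of dimension $(n+1)/2$, because the fixed coordinates of such a face sum to at most $(n-1)/2$. Yet the two Gomory-Chvátal cuts $ex\le(n-1)/2$ and $ex\ge(n+1)/2$ refute it in one round.

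## 5 A Matching Upper Bound for Properties 1 and 6.

Pokutta and Schulz [2013, Section 7] complement their theorem with a procedure "$+$" of rank $O(n/\log n)$. Nothing above depends on it. We restate it in terms of faces in order to show that Theorem 4.1 is tight under the two properties it uses.

Let $s=\lceil\log n\rceil$. Call a face $G$ *excluded by $P$* if it has a set of at most $s$ free coordinates such that $P$ misses every subface obtained by fixing these coordinates to 0/1 values. Let $P^+$ consist of the points of $P$ at $\ell_1$-distance at least $1$ from every excluded face. These distance conditions are linear on the cube.

**Proposition 5.1.** *The procedure $+$ has Properties 1 and 6. If $n\ge2$ and $P\subseteq[0,1]^n$ is a polytope with $P_I=\emptyset$, then $\operatorname{rk}_+(P)\le\lceil n/s\rceil$.*

*Proof.* An excluded face contains no 0/1 point of $P$, which gives Property 1. If $P$ misses all faces of dimension at most $d$, then $P^+$ misses all faces of dimension at most $d+s$. Starting from $d=0$, we obtain the rank bound.

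For Property 6 we use Helly's theorem in the following form: if a polyhedron in $\mathbb R^n$ misses a convex set, then at most $n+1$ of its defining inequalities already have no solution in that set. An inequality valid for $P^+$ therefore follows from at most $n+1$ inequalities, each a row of $P$ or a distance condition. Each distance condition rests on at most $2^s\le2n$ faces that $P$ misses, and at most $n+1$ rows of $P$ suffice to miss each of these faces. Hence $p(n)=2n(n+1)^2$ works. □

We do not claim that $+$ is admissible. Although it is presented as admissible in the original paper, it does not commute with duplication, because $s$ depends on the ambient dimension. Indeed, $A_4$ meets all edges and $s=2$, so the excluded faces have dimension at most $2$ and $\frac12e\in A_4^+$. After duplicating $x_4$ we have $s=3$. Fixing $x_2,x_3,x_4$ then excludes both facets $x_1=0$ and $x_1=1$, so the closure is empty.

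## 6 Conclusion.

The universal lower bound is an instance of the sphere-covering bound: a refutation of low rank would give a covering of $\{0,1\}^n$ by too few Hamming balls. The argument uses only Properties 1 and 6, and under these two properties the order $n/\log n$ is optimal. Pokutta and Schulz conjecture a worst-case bound of $\Omega(n)$ for a narrower class, which they call strongly admissible. By Proposition 5.1, a proof of that conjecture would have to use further properties of the procedure.
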